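# IN SPARSE CROSSED DATA, WHAT SURVIVES THE PIGEONHOLE BOOTSTRAP IS LOCAL

Claude

*Autonomous unpublished manuscript*

A natural check on a biclustering is to resample rows and columns, refit, and count the labels that change. We show what a small count implies for exchangeable crossed data with $n$ entities and a bounded expected number of observations per entity. The algorithm is arbitrary. Suppose that entities are left out independently with probability $\tau\le 1/2$, that $\tau\log n\to\infty$, and that a single refit changes a fraction $\hat\delta$ of the labels. Then with high probability the original fit is within $\hat\delta+o(1)$ of a labeling whose neighborhood statistics nearly match those of a local rule on the population. Such a rule sees only nearby entities, including their latent variables. For symmetric algorithms, finite valued data and fixed $\tau$, the fitted clusters are themselves within $\hat\delta+\epsilon$ of unions of classes from a finite dictionary that depends on neither $n$ nor the algorithm. The first result implies that, on sparse random graphs and hypergraphs of any fixed average degree, bootstrap stable algorithms and local algorithms have the same optimal value for every bounded local objective.

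**1. Introduction.** Data on customers and products, or on terms and documents, are often summarized by giving a cluster label to every row and column. The labels may come from a singular value decomposition, a nonconvex search, or a long pipeline of such steps. We would like to know how much of the output describes the population and how much is an accident of one sample.

Owen (2007) studied the pigeonhole bootstrap, which resamples rows and columns separately, and proved a consistency property for the variance of a mean. He named a more distant goal: to run a few repeats of a method like the spectral biclustering of Dhillon (2001), and so separate its stable features from its idiosyncratic ones. Later theory treats higher order arrays [Owen and Eckles (2012)], degenerate means [Menzel (2021)] and empirical processes [Davezies, D'Haultfœuille and Guyonvarch (2021)]. Lin, Lunde and Sarkar (2020) show that a node jackknife is conservative in expectation for any symmetric scalar statistic. These results concern sampling errors of summaries. They do not say what follows when $n$ fitted labels are seen to be stable.

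We answer that question for sparse data. Call a rule local if it labels an entity by looking only at what lies within a fixed number of steps. A local rule makes sense for the population, and it behaves in the same way on every large sample. It is also stable under light resampling, since a deletion affects only nearby labels. Our main result, Theorem 2, is a converse. If entities are omitted with probability $\tau\le1/2$, where $\tau\log n\to\infty$, then with high probability, in a sense made precise below,

$$\text{distance from the fit to locality}\ \le\ \text{disagreement with one replicate}+o(1).$$

The right side is observed. The algorithm need not be smooth, symmetric, efficient, or stable on other data sets. The left side is defined through neighborhood statistics. For symmetric algorithms, finite valued data and fixed $\tau$, Theorem 3 makes the stronger statement that the labels are local entity by entity.

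The question also arises in random optimization, where local rules are called factors of IID. Gamarnik and Sudan (2017) and Rahman and Virág (2017) found limits to their power. Similar limits hold for stable algorithms and low degree polynomials [Gamarnik, Jagannath and Wein (2020), Wein (2022)]. Local algorithms are known to have low sensitivity [Varma and Yoshida (2021)] and to be approximable by polynomials [Wein (2022)]. In the other direction, the matching bounds use the geometry of a particular problem and hold as the average degree grows. Montanari and Wein (2022) prove a direct equivalence between constant degree polynomials and message passing, for a dense estimation problem. We know of no earlier result giving equality of the stable and local optima at each fixed average degree and for every bounded local objective. Our Corollary 1 does that. Corollary 2 treats polynomials of degree $o(\log n)$, a smaller range than the problem specific bounds reach.

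The proof borrows several ideas. Soloff, Barber and Willett (2024) showed that bagging stabilizes any bounded algorithm, and Lemma 2 is a version of that fact. Conditioning on a few random coordinates resembles the pinning method of Montanari (2008). Splicing two independent inputs along an explored set is used by O'Donnell, Saks, Schramm and Servedio (2005). Göös et al. (2016) simulate algorithms that make few queries by placing a neighborhood inside a virtual graph.

Section 2 gives the model and defines local rules. Section 3 shows how one agreeing replicate ties the fit to features of small influence. Section 4 proves that such features are local, and contains the main theorems. Section 5 applies them to optimization, and Section 6 discusses their limits. Theorem 3 is proved in the Appendix.

**2. Notation.** The entities have names in $V=\{1,\dots,n\}$. We write $[k]=\{1,\dots,k\}$, and $\mathcal S_k$ for the set of probability vectors on $[k]$. Norms are Euclidean. An integer $K\ge2$ and a number $d>0$ are fixed throughout. Two way data have $K=2$.

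2.1. *Sparse crossed data.* A cell $e$ is a set of $K$ entities. The configuration $G$ consists of independent variables $U_v$, one per entity, and $\omega_e$, one per cell. The type $U_v$ is uniform on $[0,1]$. With probability $p=d/\binom{n-1}{K-1}$ the mark $\omega_e$ is uniform on $(0,1]$, and then $e$ is called a record. Otherwise $\omega_e=0$.

The data consist of a covariate $c(U_v)$ for each entity and a value $f((U_v)_{v\in e},\omega_e)$ for each record. Here $c$ and $f$ are fixed measurable functions and $f$ is symmetric in the types. One possible value of $f$ is "missing," in which case the record is not seen.

For two way data, $c$ tells rows from columns, and $f$ is missing when both entities are on the same side. The numbers of rows and columns are then random. A row $i$ and column $j$ are observed together with probability $\kappa(U_i,U_j)/(n-1)$, where $\kappa$ can be any measurable function with values in $[0,d]$. The response can have any distribution given the two types. Thus additive random effects, outer product interactions and informative missingness are all allowed. Constant $c$ and $f$ give an Erdős–Rényi graph or hypergraph.

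2.2. *Local rules and statistics.* Two entities are adjacent if they share a record, whether seen or not. Let $B_r(v)$ be the set of entities within distance $r$ of $v$, and $\partial_r(v)$ the set at distance exactly $r$. The neighborhood $N_r(v)$ consists of $B_r(v)$ with its types, and the records that meet $B_{r-1}(v)$ with their marks. It is rooted at $v$. Names are not part of it unless we say so.

The population is described by a random tree $T$. Its root belongs to a Poisson$(d)$ number of records. Each record has $K-1$ new entities, each of those belongs to a Poisson$(d)$ number of further records, and so on. Types and marks are independent and uniform.

Give every entity an independent uniform seed. A *local rule* $\psi$ of radius $r$ assigns to $v$ a measurable function of $N_r(v)$ and the seeds in it.

A *local statistic* $\varphi$ of radius $s\ge1$ is a measurable function, with values in $[-1,1]^J$, of $N_s(o)$ and the labels in it. For a labeling $y\in[k]^V$ put

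$$Q(G,y)=\frac1n\sum_{o\in V}\varphi(N_s(o),y).$$

Let $Q(T,\psi)$ be the expected value of $\varphi$ at the root when $\psi$ labels $T$. Cluster sizes, bounded measures of fit, and cross tabulations of labels against latent classes all have this form. When $y$ or $\psi$ takes values in $\mathcal S_k$, we draw labels independently from these vectors and take the expectation.

2.3. *Influence.* The variables *attached* to $D\subseteq V$ are the $U_x$ with $x\in D$ and the $\omega_e$ with $e\cap D\ne\emptyset$. Let $E_x$ average over the variables attached to $x$, and let $G^x$ be $G$ with those variables redrawn. For a vector valued function $F$ of $G$, put $\Delta_xF=F-E_xF$ and

$$\mathrm{Inf}(F)=\sum_xE\|\Delta_xF\|^2=\frac12\sum_xE\|F(G)-F(G^x)\|^2 .$$

The $E_x$ are commuting orthogonal projections. Hence the operators $P_D=\prod_{x\in D}(1-E_x)\prod_{x\notin D}E_x$ are mutually orthogonal projections that sum to the identity, and

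$$\mathrm{Inf}(F)=\sum_{D}|D|\,E\|P_DF\|^2\ \ge\ E\|F-EF\|^2. \tag{1}$$

The next lemma collects standard facts.

LEMMA 1. *There is a constant $C_0=C_0(d,K)$ such that for every $\ell\ge0$:*

(a) *$E|B_\ell(v)|^2\le C_0^{\ell+1}$, both in $G$ and at the root of $T$.*

(b) *Give the entities of $T$ independent names, uniform on $V$, and let $o$ be uniform on $V$. The laws of the named radius $\ell$ neighborhoods of $o$ in $G$ and of the root in $T$ are within total variation distance $C_0^{\ell+1}n^{-1/2}$.*

(c) *The average over $v$ of a fixed bounded function of $N_\ell(v)$ and its seeds converges in probability to its mean on $T$.*

PROOF. Breadth first exploration is dominated by a branching process whose offspring number has bounded second moment. That gives (a).

For (b), explore both structures together. Suppose that at most $n^{1/4}$ names have been used. The new records of the current entity can be coupled to agree, with no name repeated, except with probability $O(n^{-3/4})$. This allows for collisions of names and for the $O(1/n)$ error of Poisson approximation. Sum over at most $n^{1/4}$ steps, and use (a) to bound the chance that the tree neighborhood is larger than $n^{1/4}$.

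For (c), count the seed of $x$ among the variables attached to $x$. Redrawing them affects only those terms with $v$ within distance $\ell$ of $x$ in $G$ or $G^x$. By (a) and (1) the variance is $O(1/n)$, and by (b) the mean converges. □

Since $|B_\ell|\le n^{1/2}+n^{-1/2}|B_\ell|^2$, part (a) shows that whenever $\|F\|\le2$,

$$\frac1n\sum_xE\big(|B_\ell(x)|\,\|\Delta_xF\|^2\big)\le n^{-1/2}\big(\mathrm{Inf}(F)+16C_0^{\ell+1}\big). \tag{2}$$

**3. Bootstrap replicates.** We use the form of the pigeonhole bootstrap with independent weights, due to Owen and Eckles (2012). Entities get IID weights $M_v\ge0$, independent of $G$, and a cell gets the product of the weights of its entities. Let $\tau=\Pr(M_v=0)\in(0,1/2]$, and let $S=\{v:M_v=0\}$ be the omitted set. Poisson weights have $\tau=1/e$. We also allow light resampling, in which $\tau$ is small and may depend on $n$.

3.1. *Algorithms and disagreement.* An *algorithm* supplies a fit $A=A(G)\in[k]^V$ and a replicate $A^*=A^*(G,M)\in[k]^{V\setminus S}$. We require only that these be measurable, and that $A^*$ not depend on the variables attached to $S$. In particular, the algorithm may use names and may even see latent variables. Randomness used by the fit, which the replicate may share, is conditioned on. Fresh randomness used by the replicate is treated as part of $M$.

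Cluster labels are arbitrary, so we align them before comparing. The *disagreement* is

$$\hat\delta=\min_{\sigma:[k]\to[k]}\frac{\#\{v\notin S:\sigma(A_v^*)\ne A_v\}}{n-|S|},$$

with $\hat\delta=1$ if $S=V$. Restricting $\sigma$ to permutations can only increase $\hat\delta$, so our bounds hold for that version too.

An algorithm is *symmetric* if $A^*$ depends on $G$ only through the data, and if renaming the entities in the data and weights just renames them in the partition defined by $A^*$. With fresh randomness, this need only hold in distribution.

3.2. *Bagging.* Averaging over replicates gives small influence, whatever the algorithm does.

LEMMA 2. *Suppose that $\|h(G,M)\|\le1$ and that $h$ does not depend on the variables attached to $S$. Then $F=E(h\mid G)$ has $\mathrm{Inf}(F)\le1/\tau$.*

PROOF. For fixed $M$ we have $P_Dh=0$ unless $D\cap S=\emptyset$, an event of probability $(1-\tau)^{|D|}$. By Cauchy–Schwarz, $E\|P_DF\|^2\le(1-\tau)^{|D|}E\|P_Dh\|^2$. Now use (1) and the bound $j(1-\tau)^j\le1/\tau$. □

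3.3. *One replicate.* A fit that agrees with one replicate can be far from the average of all replicates. For instance, the replicates may be split among several solutions. We separate those solutions by what they do on a few anchor entities. Below, $y[j]$ is the $j$th component of a vector $y$.

LEMMA 3. *Given $k$ and $\epsilon>0$ there are constants $m$, $q$ and $\lambda$ such that the following holds for all large $n$, every $\tau\in(0,1/2]$ and every algorithm. There are $\mathcal S_q$-valued features $F_v(G)$ with $\mathrm{Inf}(F_v)\le1/\tau$, and a $\lambda$-Lipschitz map $R_G:\mathcal S_q\to\mathcal S_k$ depending on $G$, such that with probability at least $1-\epsilon$,*

$$\frac1n\sum_vR_G(F_v)[A_v]\ge1-\hat\delta-\epsilon. \tag{3}$$

*For a symmetric algorithm the features depend only on the data, and $F_{\pi v}(\pi G)=F_v(G)$ for every permutation $\pi$ fixing each of at most $m$ specified entities.*

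PROOF. Put $\eta=\epsilon/10$. Let $a(\sigma)$ be the fraction of $v\in V$ for which $v\notin S$ and $\sigma(A^*_v)=A_v$, and let $a=\max_\sigma a(\sigma)$. Then $1-\hat\delta=a/(1-\tau)+O_p(n^{-1/2})$.

Draw anchors $v_1,\dots,v_m$ independently and uniformly from $V$. Let $\hat a(\sigma)$ and $\hat a$ be the corresponding quantities computed from the anchors. Call $(G,M)$ good if $|\hat a(\sigma)-a(\sigma)|\le\eta$ for every $\sigma$, and if the replicate clusters with no anchor hold at most $\eta n$ entities.

By Chebyshev's inequality the first condition fails with probability at most $k^k/(m\eta^2)$. A cluster of size $un$ contributes $u(1-u)^m\le1/m$ to the expected unanchored fraction, so the second fails with probability at most $k/(m\eta)$. Take $m$ large, and then fix the anchors, so that $\Pr(\text{bad})\le\eta^3$.

Let $i_v$ be the index of the first anchor in the replicate cluster of $v$. Put $i_v=0$ if there is no such anchor or if $v\in S$. Let $z=(i_{v_1},\dots,i_{v_m})$, and define $F_v$ to be the conditional distribution of $(z,i_v)$ given $G$. It has $q=(m+1)^{m+1}$ components. Lemma 2 bounds its influence, and the claims for symmetric algorithms follow from the definition.

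Given $G$, the number $\hat a$ depends on $M$ only through $z$. So does a maximizing assignment $\sigma_z:[m]\to[k]$ of labels to the anchored clusters. When $(G,M)$ is good, the fraction of $v$ with $i_v\ge1$ and $\sigma_z(i_v)=A_v$ is at least $\hat a-2\eta$.

Let $a_0=a_0(G)$ be the largest number for which $\mathcal E=\{\hat a\ge a_0\}$ has conditional probability at least $\eta$ given $G$. Define

$$w_v[j]=(1-\tau)^{-1}\Pr\big(i_v\ge1,\ \sigma_z(i_v)=j\mid G,\mathcal E\big).$$

This is a linear function of $F_v$. Its coefficients lie in $[0,2/\eta]$ and depend on $G$ but not on $v$. Moreover,

$$\frac1n\sum_vw_v[A_v]\ge\frac{a_0-2\eta-\Pr(\text{bad}\mid G)/\eta}{1-\tau}.$$

Outside an event of probability $3\eta$, we have $\Pr(\text{bad}\mid G)\le\eta^2$, the observed pair $(G,M)$ is good, and its $\hat a$ is at most $a_0$. Then $a_0\ge a-\eta$, and the right side is at least $a/(1-\tau)-8\eta$.

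To obtain $R_G(F_v)$, divide $w_v$ by the larger of $1$ and its total mass, and put any missing mass on label 1. This defines a Lipschitz map with a constant depending only on $k$ and $\epsilon$. The average loss from normalizing is at most

$$\frac2n\sum_v\big|\Pr(v\notin S\mid G,\mathcal E)-(1-\tau)\big|\le(n\eta)^{-1/2}.$$

For the last step, write each absolute value using a sign that depends on $G$, and apply Cauchy–Schwarz to the resulting sum of independent centered indicators. This proves (3). □

**4. Locality.** We now turn features of small influence into a local rule. To evaluate an entity from a fresh sample, the rule grafts its neighborhood into $G$ and recomputes the feature there. There are two difficulties. Adjacent entities use different grafts, so their answers might not fit together. Also, the answers might not resemble what the features did on $G$ itself.

4.1. *Grafting.* Let $G'$ be an independent copy of $G$. Write $G[D]$ for $G$ with the variables attached to $D$ replaced by those of $G'$.

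Let $\Gamma$ assign a set of entities to each configuration. A quantity is *revealed* by $\Gamma$ if it takes the same value at $g$ and $\tilde g$ whenever these agree on the variables attached to $\Gamma(g)$. We call $\Gamma$ a *stopping set* if it reveals itself. A union of balls with fixed centers and radii is a stopping set, and it reveals the balls whose radii are larger by one. We abbreviate $G[\Gamma(G')]$ to $G[\Gamma]$.

LEMMA 4. *If $\Gamma$ is a stopping set, then $G[\Gamma]$ has the law of $G$, and every quantity revealed by $\Gamma$ has the same value at $G[\Gamma]$ as at $G'$. If $\Gamma$ reveals a set $\Gamma^+\supseteq\Gamma$ and an indicator $\chi$, then for bounded $F$,*

$$E\Big(\chi(G')\,\|F(G[\Gamma^+])-F(G[\Gamma])\|^2\Big)\le2E\Big(\chi(G)\sum_{x\in\Gamma^+(G)\setminus\Gamma(G)}\|\Delta_xF(G)\|^2\Big).$$

PROOF. The statement about revealed quantities is immediate. For fixed $D$, the configuration $G[D]$ has the law of $G$, and $\Gamma(G')=D$ if and only if $\Gamma(G[D])=D$. Summing over $D$ gives the law of $G[\Gamma]$.

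Now fix $D\subseteq D^+$ and work on the event that $\Gamma(G')=D$, $\Gamma^+(G')=D^+$ and $\chi(G')=1$. This event depends only on variables attached to $D$. Say that a variable is in the layer if it is attached to $D^+$ but not to $D$. The configurations $G[D]$ and $G[D^+]$ agree off the layer and are independent on it. So the conditional mean of the squared difference is twice the variance of $F$ over the layer.

Split the layer into disjoint blocks, one for each $x\in D^+\setminus D$, with block $x$ containing only variables attached to $x$. By the inequality of Efron and Stein (1981), the variance over the layer is at most the sum of the expected variances over single blocks. The function $E_xF$ does not depend on block $x$, so the term for that block is at most the conditional mean of $\|\Delta_xF\|^2$. Sum over $D$ and $D^+$. □

4.2. *Features of small influence.* The spheres around an entity are disjoint, so most of them carry little influence. We cut the graft at such spheres.

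THEOREM 1. *Fix $q$, $k$, $\lambda$, $\epsilon>0$ and a local statistic $\varphi$. Let $\mathcal R$ be the set of $\lambda$-Lipschitz maps from $\mathcal S_q$ to $\mathcal S_k$, and let $1\le\Lambda=o(\log n)$. There is a constant $C$ such that the following holds for all large $n$. If $\mathcal S_q$-valued features satisfy $n^{-1}\sum_v\mathrm{Inf}(F_v)\le\Lambda$, then there is an $\mathcal S_q$-valued local rule $\psi_G$, depending on $G$ and of radius at most $C\Lambda$, such that*

$$\Pr\Big(\sup_{R\in\mathcal R}\|Q(G,R\circ F)-Q(T,R\circ\psi_G)\|>\epsilon\Big)\le\epsilon.$$

*In $Q(T,\cdot)$ the configuration $G$ is held fixed.*

PROOF. We first truncate. Let $\chi_o$ indicate that $|B_{2s}(o)|\le b$. Multiplying $\varphi$ by $\chi_o$ changes both values of $Q$, uniformly over labelings, by amounts with mean $O(1/b)$. Fix a large $b$. Put $\chi_{ov}=\chi_o1\{v\in B_s(o)\}$. If $\chi_{ov}=1$ for some $o$ then $|B_s(v)|\le b$, and therefore

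$$\sum_o\chi_{ov}\le b. \tag{4}$$

For one coordinate of $\varphi$ and one $R\in\mathcal R$, write $\Phi_o(G,y)=\chi_o\varphi(N_s(o),R\circ y)$. Then $|\Phi_o|\le1$ and

$$|\Phi_o(G,y)-\Phi_o(G,\tilde y)|^2\le C\sum_v\chi_{ov}\|y_v-\tilde y_v\|^2. \tag{5}$$

Constants $C$ may change from line to line, but do not depend on $n$, $F$ or $R$. Put $\Phi_o(G)=\Phi_o(G,F(G))$ and $\bar\Phi=n^{-1}\sum_o\Phi_o$. Let $\Phi(T,\psi)$ be the corresponding population mean.

For a positive integer $L=o(\log n)$ we will construct a rule $\psi_G$ of radius at most $3s+L$, the same for every $R$ and every coordinate, with

$$E|\bar\Phi(G)-\Phi(T,\psi_G)|\le C(\Lambda/L)^{1/2}+o(1). \tag{6}$$

That is enough. The set $\mathcal R$ is compact in the uniform norm and $\Phi_o$ is Lipschitz in $R$, so we may pass to a finite net. Then we take $L$ to be a large multiple of $\Lambda$ and use Markov's inequality.

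*Step* 1: *nearby grafts agree.* For $r\ge3s$ put

$$y_v=F_v(G[B_r(v)])\qquad\text{and}\qquad G_o=G[B_{r+s}(o)],$$

where, as in Section 4.1, the balls are computed in $G'$. Fix $o$ and $v$, and consider the stopping sets $\Gamma_j=B_r(v)\cup B_j(o)$ for $r-s\le j\le r+s$. Each one reveals the next and also reveals $\chi_{ov}$. When $\chi_{ov}=1$, the first is $B_r(v)$ and the last is $B_{r+s}(o)$. Also $\Gamma_{j+1}\setminus\Gamma_j\subseteq\partial_{j+1}(o)$. Cauchy–Schwarz and Lemma 4 give

$$E\big(\chi_{ov}(G')\|F_v(G_o)-y_v\|^2\big)\le4s\sum_{j=r-s+1}^{r+s}E\Big(\chi_{ov}\sum_{x\in\partial_j(o)}\|\Delta_xF_v\|^2\Big).$$

Sum this over $r=3s,\dots,3s+L-1$. Each sphere occurs at most $2s$ times. Then sum over $o$ and $v$, using (4). It follows that some $r$ in this range has

$$\frac1n\sum_{o,v}E\big(\chi_{ov}(G')\|F_v(G_o)-y_v\|^2\big)\le\frac{8s^2b\Lambda}{L}.$$

Fix that $r$ and define

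$$\mu(G)=\frac1n\sum_oE(\Phi_o(G_o)\mid G),\qquad \tilde\mu(G)=\frac1n\sum_oE(\Phi_o(G',y)\mid G).$$

The configurations $G_o$ and $G'$ have the same $N_s(o)$ and the same $\chi_o$. So (5) gives $E|\mu-\tilde\mu|\le C(\Lambda/L)^{1/2}$.

*Step* 2: *the rule.* For fixed $G$, the value $y_v$ is a function of the named neighborhood $N_{r+1}(v)$ in $G'$. The rule $\psi_G$ uses the seeds to give entities independent uniform names in $V$, and then applies that function. It returns a default value if two names in the neighborhood coincide. Lemma 1(b), at radius $r+s+1=o(\log n)$, shows that $\tilde\mu(G)-\Phi(T,\psi_G)\to0$ uniformly in $G$.

*Step* 3: *the rule matches the sample.* It remains to show that $g=\mu-\bar\Phi$ tends to zero in $L^2$. We first check that $\mathrm{Inf}(g)\le C\Lambda$.

Let $G_o^x$ be the graft made from $G^x$ in place of $G$. It differs from $G_o$ only in variables attached to $x$, so $E_xF_v$ has the same value at both. Hence

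$$\|F_v(G_o)-F_v(G_o^x)\|^2\le2\|\Delta_xF_v(G_o)\|^2+2\|\Delta_xF_v(G^x_o)\|^2.$$

Both grafts have the law of $G$, and they share $N_s(o)$ and every $\chi_{ov}$. Jensen's inequality, (5) and (4) now give $\mathrm{Inf}(\mu)\le C\Lambda$.

Next let $n_x$ be the number of entities within distance $2s$ of $x$ in $G$ or $G^x$. For every other $o$, redrawing $x$ changes neither $N_s(o)$ nor $\chi_o$. By (5) and (4),

$$|\bar\Phi(G)-\bar\Phi(G^x)|^2\le\frac{8n_x^2}{n^2}+\frac Cn\sum_v\|F_v(G)-F_v(G^x)\|^2 .$$

Thus $\mathrm{Inf}(\bar\Phi)\le C\Lambda$, and the bound on $\mathrm{Inf}(g)$ follows.

Because each $G_o$ has the law of $G$, we have $E(g\bar\Phi)=n^{-1}\sum_oE(g(G_o)\Phi_o(G_o))$. Subtracting this from $E(g\mu)$ gives

$$Eg^2=\frac1n\sum_oE\big((g(G)-g(G_o))\,\Phi_o(G_o)\big).$$

Put $\ell=r+s$, and pass from $G$ to $G_o$ along the stopping sets $\emptyset,B_0(o),\dots,B_\ell(o)$. By Cauchy–Schwarz and Lemma 4,

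$$(Eg^2)^2\le\frac1n\sum_oE(g(G)-g(G_o))^2\le\frac{2(\ell+1)}n\sum_xE\big(|B_\ell(x)|\,(\Delta_xg)^2\big).$$

By (2) the right side is $n^{-1/2+o(1)}$ at most. This proves (6). □

4.3. *Arbitrary algorithms.* Let $d_H$ be the fraction of entities on which two labelings differ. We need one simple fact about rounding. Suppose that, given $G$, labels $Y_v$ are drawn independently from vectors $y_v\in\mathcal S_k$. Terms of $Q(G,Y)$ with roots more than $2s$ apart are conditionally independent, so by Lemma 1(a),

$$E\|Q(G,Y)-Q(G,y)\|^2=O(1/n). \tag{7}$$

THEOREM 2. *In the model of Section 2.1, fix $k$, $\epsilon>0$ and a local statistic $\varphi$. Suppose that $\tau\le1/2$ and $\tau\log n\to\infty$. There is a constant $C$ such that, for all large $n$ and every algorithm, the following holds with probability at least $1-\epsilon$. There are a labeling $Y\in[k]^V$ and a $[k]$-valued local rule $\psi$ of radius at most $C/\tau$ with*

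$$d_H(A,Y)\le\hat\delta+\epsilon\qquad\text{and}\qquad\|Q(G,Y)-Q(T,\psi)\|\le\epsilon.$$

PROOF. Apply Lemma 3 with $\epsilon/3$, and draw the $Y_v$ independently from $R_G(F_v)$. Then $1-d_H(A,Y)$ differs from the left side of (3) by $O_p(n^{-1/2})$, which gives the first bound.

Apply Theorem 1 with $\epsilon/3$ and $\Lambda=1/\tau$. Its conclusion is uniform over $\mathcal R$, so it covers the random map $R_G$. Let $\psi$ evaluate $R_G\circ\psi_G$ and then draw a label using an independent part of the seed. The second bound follows from (7). □

The rule is allowed to depend on $G$. An algorithm might, for example, choose between two local rules by a vote over the whole data set.

4.4. *Symmetric algorithms.* Theorem 2 compares distributions of labeled neighborhoods. That suits algorithms which can use names as random seeds. For symmetric algorithms we can describe the labels themselves.

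THEOREM 3. *In the model of Section 2.1, suppose that $c$ and $f$ take finitely many values. Fix $k$, $\tau\in(0,1/2]$ and $\epsilon>0$. There are a radius $L$ and a measurable map $t$ from radius $L$ neighborhoods to a finite set, depending only on these quantities and the model, with the following property. For all large $n$ and every symmetric algorithm, with probability at least $1-\epsilon$ there is a map $\theta$ from the range of $t$ to $[k]$ such that*

$$\frac1n\#\{v:A_v\ne\theta(t(N_L(v)))\}\le\hat\delta+\epsilon.$$

PROOF. See the Appendix.

The classes of $t$ form a dictionary that is fixed before the data are drawn and before the algorithm is chosen. Apart from a fraction $\hat\delta+\epsilon$ of the labels, the algorithm has only decided which classes to merge. There are finitely many ways to do that. So by Lemma 1(c), the selected clustering $\theta\circ t$ has asymptotically the same local statistics on an independent data set as on the one used to select it.

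**5. Optimization example.** Many algorithms try to maximize $Q(G,y)$ for a scalar $\varphi$. In biclustering, $\varphi$ might be the share of the root's responses whose sign is predicted by the row and column labels. Let

$$Q_{\mathrm{loc}}=\sup_\psi Q(T,\psi),$$

where the supremum is over $[k]$-valued local rules of all finite radii. In this section algorithms may see all of $G$.

COROLLARY 1. *Let $\tau\le1/2$ and $\tau\log n\to\infty$. For every $\gamma>0$ there is a $\delta>0$ such that, uniformly over algorithms,*

$$\Pr\big(Q(G,A)\ge Q_{\mathrm{loc}}+\gamma\ \text{ and }\ \hat\delta\le\delta\big)\to0.$$

*If also $\tau\to0$, then $Q_{\mathrm{loc}}$ is the supremum of the values that can be reached, with probability tending to one, by algorithms having $\hat\delta\to0$ in probability.*

PROOF. By (4), any two labelings satisfy

$$|Q(G,A)-Q(G,Y)|\le2b\,d_H(A,Y)+\frac2n\sum_o(1-\chi_o).$$

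By Lemma 1(c) we can choose $b$ so that the last term is below $\gamma/4$ with probability tending to one. Take $\delta=\gamma/(8b)$ and apply Theorem 2 with arbitrarily small $\epsilon$. This proves the first claim.

Conversely, run a rule $\psi$ of radius $r$ on $G$. For the replicate, run it with the same seeds after removing $S$ and its records. Then $Q(G,A)\to Q(T,\psi)$ in probability by Lemma 1(c). The label of $v$ changes only if $S$ meets $B_r(v)$, which has probability $O(\tau)$. □

A polynomial of degree $\ell$ here means a sum of functions, each of at most $\ell$ of the variables $U_x$ and $\omega_e$. No symmetry is required.

COROLLARY 2. *Let $h_1,\dots,h_n$ be $\mathbb R^q$-valued polynomials of degree $\ell=o(\log n)$ with $n^{-1}\sum_vE\|h_v\|^2=O(1)$. Let $R:\mathbb R^q\to\mathcal S_k$ be a fixed Lipschitz map, and draw the labels $Y_v$ independently from $R(h_v)$. Then $\Pr(Q(G,Y)\ge Q_{\mathrm{loc}}+\gamma)\to0$ for every $\gamma>0$.*

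PROOF. Each term of $h_v$ involves at most $K\ell$ entities, so $\mathrm{Inf}(h_v)\le K\ell\,E\|h_v\|^2$ by (1). Composing with $R$ multiplies the influence by at most a constant. Apply Theorem 1 to $F_v=R(h_v)$ and use (7). □

These statements have force because $Q_{\mathrm{loc}}$ can be well below the maximum. Take $K=2$, and let $\varphi$ indicate that the root has label 1 while none of its neighbors does. As $d\to\infty$ the maximum of $Q$ is about $2(\log d)/d$ [Frieze (1990)], and $Q_{\mathrm{loc}}$ is about half of that [Rahman and Virág (2017)]. Corollary 1 says that at every $d$, stability is lost exactly at $Q_{\mathrm{loc}}$. The conclusion does not require that value to be known.

**6. Discussion.** Agreement with one pigeonhole replicate certifies that a fit to sparse data is close to something with a population definition. We end with three limits on that conclusion.

6.1. *Local features can contain noise.* A local rule may use the noise in nearby responses as well as the latent types. The cluster of customers with more than ten ratings is stable under light resampling, even when all customers have the same type. Our theorems rule out dependence on the detailed global arrangement of one sample. They do not say that a stable cluster is a latent class. Nor do they make the rule computable from the data, since it may involve latent variables.

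6.2. *Lighter resampling.* The condition $\tau\log n\to\infty$ comes from Theorem 1. The proof needs many more than $1/\tau$ disjoint spheres, and a sparse random graph looks like a tree only to a depth of order $\log n$. We do not know whether the conclusion of Theorem 2, without the bound on the radius, holds whenever $\tau n\to\infty$. A corresponding extension of Theorem 1 would cover polynomials of degree $o(n)$.

6.3. *Other designs.* We have assumed bounded expected row and column counts. That excludes designs where the counts grow with $n$, and designs with Zipf tails. Lemmas 2, 3 and 4 make no use of sparsity. It enters through the approximation by a tree and the bounds on neighborhood sizes, and those steps would need replacing for denser data.

## APPENDIX: PROOF OF THEOREM 3

Apply Lemma 3 with $\epsilon/2$. For a map $t$ as in the theorem, let $\bar F_v$ be the mean of the features over the class of $v$, and put $W=n^{-1}\sum_v\|F_v-\bar F_v\|^2$. Replacing $F_v$ by $\bar F_v$ changes the left side of (3) by at most $\lambda W^{1/2}$. The vector $R_G(\bar F_v)$ is constant on each class, so the most frequent fitted label in that class agrees with $A$ at least as often as a label drawn from this vector.

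By Markov's inequality, it is therefore enough to choose $t$ so that $\limsup EW$ is as small as we please, uniformly over symmetric algorithms. All $o(1)$ terms below have that uniformity.

*The dictionary.* Fix an integer $L$ and a number $\gamma>0$. Divide $[0,1]$ into equal dyadic bins. By martingale convergence, for fine enough bins there are functions $c^\circ$ and $f^\circ$ that depend only on the bins of their arguments, with $f^\circ$ symmetric in the types, and with $\Pr(c\ne c^\circ)\le\gamma$ and $\Pr(f\ne f^\circ)\le\gamma$ for independent uniform arguments.

Call $v$ irregular if $c\ne c^\circ$ at some entity of $N_L(v)$, or $f\ne f^\circ$ at some record of $N_L(v)$. This has probability at most $C_L\gamma$, where $C_L$ depends only on $L$, $d$ and $K$.

For $0\le r<L$, form a reduced version of $N_{r+1}(v)$. Erase the types on $\partial_{r+1}(v)$, and replace all other types and all marks by their bins. Choose a finite set $\mathcal T_r$ of isomorphism classes $\alpha$ of reduced neighborhoods, each having probability $p_\alpha>0$ on $T$, with total probability at least $1-\gamma$. Let $t_r(v)$ be the class of the reduced neighborhood if it lies in $\mathcal T_r$, and one residual symbol otherwise. The dictionary is $t=(t_0,\dots,t_{L-1})$.

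*Reduction to pairs.* Spheres are disjoint, so for some $r<L$,

$$\frac1n\sum_vE\sum_{x\in\partial_{r+1}(v)}\|\Delta_xF_v\|^2\le\frac1{\tau L}. \tag{8}$$

Let $n_\alpha$ be the number of $v$ with $t_r(v)=\alpha$. By Lemma 1(c), $n_\alpha/(np_\alpha)\to1$ in $L^1$.

Let $I^\alpha_{vw}$ indicate that $t_r(v)=t_r(w)=\alpha$, and that $B_{r+1}(v)$ and $B_{r+1}(w)$ are disjoint and contain no anchor. The last two requirements exclude only $O(n)$ pairs in expectation. For a random array $\xi_{vw}$ write

$$\langle\xi\rangle=\sum_{\alpha\in\mathcal T_r}\frac1{n^2p_\alpha}\sum_{v,w}E(I^\alpha_{vw}\,\xi_{vw}).$$

If $\xi_v\ge0$ does not depend on $w$, and is bounded by a constant when $t_r(v)\in\mathcal T_r$, then

$$\langle\xi_v\rangle\le\frac1n\sum_vE\xi_v+o(1). \tag{9}$$

The sum of squares within class $\alpha$ equals $(2n_\alpha)^{-1}\sum\|F_v-F_w\|^2$, summed over ordered pairs in the class. Since $t$ refines $t_r$ and $\|F_v\|\le1$,

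$$EW\le\gamma+\tfrac12\big\langle\|F_v-F_w\|^2\big\rangle+o(1). \tag{10}$$

*Exchanging two neighborhoods.* Fix $v$ and $w$. Put $\Gamma=B_r(v)\cup B_r(w)$ and $\Gamma^+=B_{r+1}(v)\cup B_{r+1}(w)$. Let $\mathcal F$ specify which cells meeting $\Gamma$ are records, the bins of their marks, the bins of the types in $\Gamma$, and all variables not attached to $\Gamma^+$. The sets $\Gamma$ and $\Gamma^+$ and the indicators $I^\alpha_{vw}$ are $\mathcal F$-measurable.

Given $\mathcal F$, the remaining variables are independent. They are the positions of the binned variables within their bins, and the layer variables, attached to $\Gamma^+$ but not to $\Gamma$.

Suppose that $I^\alpha_{vw}=1$. Let $\pi$ exchange $B_{r+1}(v)$ and $B_{r+1}(w)$ by an isomorphism of the reduced neighborhoods, and fix every other entity. It preserves the information in $\mathcal F$, and it only permutes identically distributed variables among those that remain. So $\pi G$ and $G$ have the same conditional law. Because $\pi$ fixes the anchors, $F_w(\pi G)=F_v(G)$. Thus $F_v$ and $F_w$ have the same conditional law, and

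$$E(\|F_v-F_w\|^2\mid\mathcal F)\le4\operatorname{Var}(F_v\mid\mathcal F), \tag{11}$$

where the variance is summed over coordinates.

Apply the Efron–Stein inequality with one block for all of the positions within bins, and one block for each $x\in\Gamma^+\setminus\Gamma$, as in Lemma 4. Redrawing the first block leaves the data unchanged, unless $v$ or $w$ is irregular before or after the redraw. The features depend only on the data, and $\mathcal S_q$ has squared diameter 2. Therefore

$$\operatorname{Var}(F_v\mid\mathcal F)\le E\Big(2\cdot1\{v\text{ or }w\text{ irregular}\}+\sum_{x\in\partial_{r+1}(v)}\|\Delta_xF_v\|^2+\sum_{x\in\partial_{r+1}(w)}\|\Delta_xF_v\|^2\ \Big|\ \mathcal F\Big).$$

Now apply $\langle\cdot\rangle$. By (9), the first term contributes at most $4C_L\gamma+o(1)$. Sphere sizes are bounded on $\mathcal T_r$, so by (9) and (8) the second contributes at most $1/(\tau L)+o(1)$. In the third, a given $x$ is counted for at most $|B_{r+1}(x)|$ values of $w$, so (2) shows that it contributes $o(1)$.

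Combining these bounds with (10) and (11),

$$EW\le(1+8C_L)\gamma+\frac2{\tau L}+o(1).$$

Choose $L$ large and then $\gamma$ small. □
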